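\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pnp}{\mathcal{P}_{\mathrm{np}}}
\newcommand{\ci}{\perp\!\!\!\perp}

\begin{document}

\title{A Short Proof of Multiple Robustness and Local Efficiency for Estimators of Controlled Direct Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note gives a short proof of the theorem of \citet{zhou} that three estimators of the controlled direct effect are multiply robust and locally efficient. Two conditional expectations establish robustness. Robustness, applied under two laws at once, then gives the efficiency bound with no score decomposition and no remainder term.
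\end{abstract}

\section{Introduction}

The controlled direct effect (CDE) compares two treatments while a mediator is held at a chosen value \citep{pearl}. It can be identified even when the treatment affects confounders of the mediator and the outcome. \citet{zhou} studies three estimators of the CDE, each built from two regressions and two propensity scores. The main theorem of that paper, its Proposition 2, says that they are consistent and asymptotically normal (CAN) under three or four different pairs of correct working models, and efficient when all four models are correct.

The original proof treats one estimator and leaves the other two to analogy. It checks unbiasedness one submodel at a time. It then verifies the efficient influence function by pairing its three terms with five conditional scores, and differentiates the estimating function in each of the four nuisance functions.

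Shorter arguments can be assembled from work on time-varying treatments, where the first and third estimators have their antecedents \citep{bang,tchetgen,molina}. The shortest route I know expands the bias as a sum of products of nuisance errors \citep{rotnitzky,luedtke,cnss}. One then obtains the influence function by showing that this remainder has derivative zero along a submodel \citep[Section 3.2]{kennedy}. This requires control of all four nuisance functions along the submodel, including one regression nested inside another. Recent general treatments also follow the nuisance functions along a path. \citet{balkus} differentiate them recursively under point-mass contamination. \citet{chen} deduce pathwise differentiability from Neyman orthogonality, assuming differentiable nuisance paths and a Lipschitz condition in Hellinger distance.

This note removes that part of the argument. Form the estimating function $H$ from the \emph{regressions of one law} $P$ and the \emph{propensity scores of another law} $Q$. By robustness it is unbiased under both, so the estimand $\psi$ satisfies
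\[
\psi(Q)-\psi(P)=\E_Q[H]-\E_P[H]
\]
exactly. The influence function can be read off from this formula using only continuity of the propensity scores. The regressions are never perturbed, and there is no remainder to bound. As a result, the whole theorem, for all three estimators, rests on one two-line computation of a mean. The proof occupies Appendices \ref{app:one} and \ref{app:two}.

\section{Notation, Assumptions, and Identification}

We observe $n$ independent copies of $O=(X,A,Z,M,Y)\sim P$. The components are, in order, baseline covariates, treatment, intermediate covariates, mediator, and outcome. Both $A$ and $M$ take finitely many values. Write $Pf$ for the mean of $f(O)$ under $P$, and $\Pn f$ for its sample mean. With $Y(a,m)$ denoting a potential outcome, the assumptions of \citet{zhou} are that, for all $a$ and $m$:
\begin{enumerate}
\item $Y=Y(a,m)$ on the event $\{A=a,M=m\}$ (consistency);
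\item $Y(a,m)\ci A\mid X$ and $Y(a,m)\ci M\mid X,A,Z$ (sequential ignorability);
\item $\Pr[A=a\mid X]$ and $\Pr[M=m\mid X,A,Z]$ exceed some $\epsilon>0$ (positivity).
\end{enumerate}
Let $\Pnp$ consist of all laws of $O$ that satisfy positivity and have $PY^2<\infty$.

Fix $a$ and $m$, and put $I_a=\mathbb{I}(A=a)$ and $I_m=\mathbb{I}(M=m)$. The nuisance functions are
\begin{align*}
\mu(X,Z)&=\E[Y\mid X,Z,A=a,M=m], & \pi_m(X,Z)&=\E[I_m\mid X,Z,A=a],\\
\nu(X)&=\E[\mu(X,Z)\mid X,A=a], & \pi_a(X)&=\E[I_a\mid X].
\end{align*}
We use versions that are finite everywhere, with propensity scores in $[\epsilon,1]$. Equalities between functions are understood almost surely, and those between functions of $(X,Z)$ are needed only on $\{A=a\}$.

Consistency and the second independence give $\mu=\E[Y(a,m)\mid X,Z,A=a]$. The first independence then gives $\nu=\E[Y(a,m)\mid X]$. Hence $\E[Y(a,m)]$ equals the g-formula of \citet{robins86},
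\[
\psi(P):=P\nu .
\]
A CDE is a difference of two such quantities, so we work with $\psi$.

\section{Imputation, Weighting, and Augmentation}

Let $g=(u,v)$ be a candidate for the regressions $g_P=(\mu,\nu)$, and let $w=(w_m,w_a)$ be a candidate for the weights $w_P=(1/\pi_m,1/\pi_a)$. Thus $u,w_m$ are real functions of $(X,Z)$, and $v,w_a$ are real functions of $X$. Any of them may be zero. Define
\begin{equation}\label{eq:H}
U(u,w_m)=u+I_mw_m(Y-u),\qquad H(g,w)=v+I_aw_a\{U(u,w_m)-v\}.
\end{equation}
The first expression includes imputation, $U(u,0)=u$, and weighting, $U(0,w_m)=I_mw_mY$.

\begin{prop}\label{prop:one}
Let $P\in\Pnp$ and let $I_aU(u,w_m)$ be integrable.
\begin{enumerate}
\item[(i)] If $u=\mu$ or $w_m=1/\pi_m$, then $\E[U(u,w_m)\mid X,A=a]=\nu$.
\item[(ii)] If, in addition, $v=\nu$ or $w_a=1/\pi_a$, and $H(g,w)$ is integrable, then $PH(g,w)=\psi(P)$.
\end{enumerate}
\end{prop}

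In words, $H$ is unbiased as soon as each of the pairs $(u,w_m)$ and $(v,w_a)$ has one correct member. This fact is not new. It is the double robustness of augmented weighting \citep{rrz,scharfstein} used twice, as in \citet{tchetgen}, \citet{rotnitzky}, and \citet{luedtke}.

Integrability is automatic for the true regressions and bounded weights. Indeed, positivity and Jensen's inequality give $P[I_a\mu^2]\le PY^2/\epsilon$ and $P\nu^2\le P[I_a\mu^2]/\epsilon$. Therefore
\begin{equation}\label{eq:G}
|I_aU(\mu,w_m)|+|H(g_P,w)|\le CG,\qquad G:=|Y|+I_a|\mu|+|\nu|\in L_2(P),
\end{equation}
where $C$ depends only on a bound for the weights.

Now let $Q\in\Pnp$ be a second law with $QG<\infty$, and consider $H(g_P,w_Q)$. Under $P$ its two regressions are correct, so its mean is $\psi(P)$. Under $Q$ its two weights are correct, so its mean is $\psi(Q)$. Subtracting gives the formula announced in the introduction:
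\begin{equation}\label{eq:two}
\boxed{\ \psi(Q)-\psi(P)=(Q-P)\,H(g_P,w_Q).\ }
\end{equation}

\section{Multiply Robust and Locally Efficient Estimators}

Fit working models for $\mu$, $\pi_m$, and $\pi_a$, and call the resulting regression and weights $\hat u$, $\hat w_m$, and $\hat w_a$. Obtain $\hat v$ by using a working model for $\nu$ to regress a constructed response on $X$, given $A=a$. Each of Zhou's estimators equals $\Pn H(\hat g,\hat w)$. They differ only in that response:
\begin{equation}\label{eq:resp}
\hat\psi^{\mathrm{tr}_1}:\ U(\hat u,0),\qquad
\hat\psi^{\mathrm{tr}_2}:\ U(0,\hat w_m),\qquad
\hat\psi^{\mathrm{qr}}:\ U(\hat u,\hat w_m).
\end{equation}
A working model is \emph{correct} if it contains the true function. Four submodels of $\Pnp$ are defined by which two working models are required to be correct:
\[
\cP_1:(\mu,\pi_a),\qquad \cP_2:(\mu,\nu),\qquad \cP_3:(\pi_m,\pi_a),\qquad \cP_4:(\pi_m,\nu).
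\]

\citet{zhou} indexes the four working models by separate blocks of a finite-dimensional parameter and assumes the usual regularity conditions for M-estimators without listing them. Call the parameter $\theta$ and write $H_\theta=H(g_\theta,w_\theta)$. For the estimator under consideration, we use these conditions in the following form.
\begin{enumerate}
\item[R1.] The fitted parameter satisfies $\hat\theta-\theta^*=\Pn\ell+o_p(n^{-1/2})$ for an interior point $\theta^*$ and a mean-zero $\ell\in L_2(P)$.
\item[R2.] Near $\theta^*$, both $U$ and the response in \eqref{eq:resp} are integrable on $\{A=a\}$, and $H_\theta$ has a gradient $\dot H_\theta$ that is continuous in $\theta$ and dominated by an integrable function. Also $H_{\theta^*}\in L_2(P)$.
\item[R3.] If a working model contains the conditional mean of the response to which it is fitted, then its member at $\theta^*$ is that conditional mean. Here the responses are $Y$, $I_m$, $I_a$, and the response in \eqref{eq:resp} evaluated at $\theta^*$.
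\end{enumerate}
R1 is the standard expansion for the stacked fitting equations \citep[Section 5.3]{vdv}. R3 holds for least squares and generalized linear models whenever each population fitting equation has a unique root, because the true conditional mean solves that equation. We do not assume that $\hat v$ converges to $\nu$.

Efficiency has its usual meaning \citep[Section 25.3]{vdv}. The submodels $dP_t=(1+ts)\,dP$, with $s$ bounded and $Ps=0$, have scores $s$ that are dense among the mean-zero functions in $L_2(P)$. They therefore determine the efficient influence function in the nonparametric model. It is the unique mean-zero $\varphi\in L_2(P)$ such that
\begin{equation}\label{eq:path}
\frac{d}{dt}\psi(P_t)\Big|_{t=0}=P[\varphi s]
\end{equation}
for all these submodels, and the efficiency bound is $P\varphi^2$.

\begin{prop}[\citealp{zhou}]\label{prop:two}
Suppose that assumptions 1--3 and R1--R3 hold.
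\begin{enumerate}
\item[(i)] The estimators $\hat\psi^{\mathrm{tr}_1}$, $\hat\psi^{\mathrm{tr}_2}$, and $\hat\psi^{\mathrm{qr}}$ are CAN for $\E[Y(a,m)]$ on $\cP_1\cup\cP_2\cup\cP_3$, on $\cP_1\cup\cP_3\cup\cP_4$, and on $\cP_1\cup\cP_2\cup\cP_3\cup\cP_4$, respectively.
\item[(ii)] The efficient influence function of $\psi$ in $\Pnp$ is $\varphi=H(g_P,w_P)-\psi(P)$. If all four working models are correct, each of the three estimators satisfies
\begin{equation}\label{eq:eff}
\hat\psi-\psi(P)=\Pn\varphi+o_p(n^{-1/2})
\end{equation}
and so attains the efficiency bound.
\end{enumerate}
\end{prop}

Every part of this result\footnote{\citet{zhou} states the condition for efficiency in words as we do, but abbreviates it as $\cP_1\cap\cP_3$. That set does not constrain the model for $\nu$, and it should read $\cP_1\cap\cP_4$. To see that the difference matters, let $X$ be uniform on $\{-1,1\}$, let $A$ and $M$ be fair coins independent of each other and of $X$, let $Z$ be constant, and let every potential outcome equal $X$. Fit $\mu$ by a line and the other three functions by constants. This law is in $\cP_1\cap\cP_3$. With probability tending to one, all three estimators equal $\Pn[I_aX]/\Pn I_a$, whose asymptotic variance is $2$. But $\varphi=X$, so the bound is $1$.} comes from Proposition \ref{prop:one}. Used at $\theta^*$, it centers the estimators. Used near $\theta^*$, it shows that fitting correct models has no first-order effect, a familiar consequence of double robustness \citep{rr}. Used under two laws, in the form \eqref{eq:two}, it gives the influence function.

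The closest antecedent of the last step is \citet[Section 3.1]{robins08}, who connect double robustness to the influence function for a class of one-stage functionals. Like the route described in the introduction, their argument shows that a residual functional has derivative zero. In our notation, the usual starting point is
\[
\psi(P_t)-\psi(P)=(P_t-P)H(g_{P_t},w_{P_t})+R_t,\qquad R_t=PH(g_{P_t},w_{P_t})-\psi(P).
\]
One must then express $R_t$ through products of errors, control the perturbed $\mu$, carry that control through to the perturbed $\nu$, and conclude that $R_t=o(t)$. Replacing $g_{P_t}$ by $g_P$ makes $R_t$ identically zero and removes all of these steps. That replacement is the contribution of this note.

The proof also covers the four doubly robust estimators in Proposition 1 of \citet{zhou}. In the order given there, they are $\hat\psi^{\mathrm{qr}}$ with $w_m$, $u$, $v$, or $w_a$ fixed at zero. Each is therefore CAN on the two submodels $\cP_j$ that do not rely on the function so fixed.

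Zhou's appendix makes two further claims: that \eqref{eq:path} holds along general submodels, and that \eqref{eq:eff} holds for data-adaptive fits under a product-rate condition. Neither is used in the proof of Proposition \ref{prop:two}. For completeness, Appendix \ref{app:more} states and proves both.

\appendix

\section{Proof of Proposition \ref{prop:one}}\label{app:one}

Taking conditional expectations in \eqref{eq:H} gives
\begin{align}
\E[U\mid X,Z,A=a]&=u+\pi_mw_m(\mu-u),\label{eq:c1}\\
\E[H\mid X]&=v+\pi_aw_a\big(\E[U\mid X,A=a]-v\big).\label{eq:c2}
\end{align}
If $u=\mu$ or $\pi_mw_m=1$, the first line equals $\mu$, and averaging over $Z$ proves (i). The second line then becomes $v+\pi_aw_a(\nu-v)$, which equals $\nu$ if $v=\nu$ or $\pi_aw_a=1$. Averaging over $X$ proves (ii). \qed

\section{Proof of Proposition \ref{prop:two}}\label{app:two}

\paragraph{Centering.} Let a star denote evaluation at $\theta^*$. By R3, every $\cP_j$ has $u^*=\mu$ or $w_m^*=1/\pi_m$. On $\cP_1\cup\cP_3$ we also have $w_a^*=1/\pi_a$. The remaining cases are $\cP_2$ for $\hat\psi^{\mathrm{tr}_1}$, $\cP_4$ for $\hat\psi^{\mathrm{tr}_2}$, and both for $\hat\psi^{\mathrm{qr}}$. In each of them the limiting response in \eqref{eq:resp} has a correct argument. Its conditional mean is then $\nu$ by Proposition \ref{prop:one}(i), so $v^*=\nu$ by R3. Thus Proposition \ref{prop:one}(ii) gives $PH_{\theta^*}=\psi(P)$ in every case claimed.

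\paragraph{Normality.} By the mean value theorem, with probability tending to one,
\[
\hat\psi=\Pn H_{\theta^*}+(\Pn\dot H_{\tilde\theta})^{\top}(\hat\theta-\theta^*)
\]
for some $\tilde\theta$ between $\hat\theta$ and $\theta^*$. By R2 and dominated convergence, $P\sup_{|\theta-\theta^*|\le\delta}|\dot H_\theta-\dot H_{\theta^*}|\to0$ as $\delta\to0$. The law of large numbers therefore gives $\Pn\dot H_{\tilde\theta}\to D:=P\dot H_{\theta^*}$ in probability, and $D$ is the gradient of $\theta\mapsto PH_\theta$ at $\theta^*$. By R1,
\begin{equation}\label{eq:lin}
\hat\psi-\psi(P)=\Pn\big[H_{\theta^*}-\psi(P)+D^{\top}\ell\big]+o_p(n^{-1/2}).
\end{equation}
The summand has mean zero and finite variance, so the central limit theorem proves (i).

\paragraph{Four correct models.} In this case the centering step gives $(g_{\theta^*},w_{\theta^*})=(g_P,w_P)$. Moving one coordinate of $\theta$ changes only one of the four functions, so $PH_\theta$ stays equal to $\psi(P)$ by Proposition \ref{prop:one}. Hence $D=0$, and \eqref{eq:lin} reduces to \eqref{eq:eff}.

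\paragraph{The efficiency bound.} The function $\varphi$ has mean zero by Proposition \ref{prop:one} and finite variance by \eqref{eq:G}. Take $dP_t=(1+ts)\,dP$ with $Ps=0$ and, after rescaling, $|s|\le1$ and $|t|<1$. By Bayes' rule, passing from $P$ to $P_t$ multiplies any conditional probability by a factor between $(1-|t|)/(1+|t|)$ and its reciprocal. Thus $P_t\in\Pnp$,\footnote{If one value of $\epsilon$ is fixed for the whole model, use only scores that vanish wherever some $\Pr[A=a'\mid X]$ or $\Pr[M=m'\mid X,A,Z]$ is at most $\epsilon+\delta$. These submodels stay in the model for small $t$. As $\delta>0$ varies their scores are still dense, because the inequalities in assumption 3 are strict.} and $w_{P_t}\to w_P$ uniformly. Since $P_tG\le2PG<\infty$, equation \eqref{eq:two} and dominated convergence give
\[
\frac{\psi(P_t)-\psi(P)}{t}=P\big[s\,H(g_P,w_{P_t})\big]\longrightarrow P\big[s\,H(g_P,w_P)\big]=P[\varphi s].
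\]
This is \eqref{eq:path}, which completes the proof of (ii). \qed

\section{More Details on General Submodels and Data-Adaptive Fits}\label{app:more}

\paragraph{General submodels.} Let $P_t\in\Pnp$ and $P$ have densities $f_t$ and $f$ with respect to a measure $\lambda$. Suppose that $(\sqrt{f_t}-\sqrt f)/t\to s\sqrt f/2$ in $L_2(\lambda)$ for a mean-zero $s\in L_2(P)$. Suppose also that the laws share a positivity constant and that $\sup_tP_tG^2<\infty$. The last condition is of the kind already used to differentiate an ordinary mean, and it is automatic for bounded outcomes. Then \eqref{eq:path} holds.

To prove this, let $\pi_{m,t}$ be the mediator propensity score under $P_t$, and put $h=I_a\operatorname{sign}(\pi_m-\pi_{m,t})$. Then
\[
P\big[I_a|\pi_m-\pi_{m,t}|\big]=(P-P_t)\big[h(I_m-\pi_{m,t})\big]\le\int|f-f_t|\,d\lambda\to0,
\]
and the same argument applies to $\pi_a$. Next, \eqref{eq:two} gives
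\[
\frac{\psi(P_t)-\psi(P)}{t}=\int\Big\{H(g_P,w_{P_t})\big(\sqrt{f_t}+\sqrt f\big)\Big\}\,\frac{\sqrt{f_t}-\sqrt f}{t}\,d\lambda .
\]
The factor in braces is bounded in $L_2(\lambda)$ by \eqref{eq:G}. Every sequence $t\to0$ has a subsequence along which this factor converges almost everywhere to $2H(g_P,w_P)\sqrt f$. A bounded sequence in $L_2$ that converges almost everywhere converges weakly. The other factor converges in norm, so the integral tends to $P[sH(g_P,w_P)]=P[\varphi s]$. \qed

\paragraph{Data-adaptive fits.} Drop R1--R3. Suppose that the estimated propensity scores lie in $[c,1]$ for some $c>0$, and that the estimator is cross-fitted over a fixed number of folds of comparable size. With $\|\cdot\|$ the $L_2(P)$ norm, assume that in each fold the four norms below are $o_p(1)$ and that
\[
\|\hat\pi_a-\pi_a\|\,\|\hat v-\nu\|+\|I_a(\hat\pi_m-\pi_m)\|\,\|I_a(\hat u-\mu)\|=o_p(n^{-1/2}).
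\]
Then \eqref{eq:eff} holds.

The argument is the standard one \citep{rotnitzky,dml}. Write $\hat H=H(\hat g,\hat w)$ and $H_0=H(g_P,w_P)$. Substituting \eqref{eq:c1} into \eqref{eq:c2} gives
\[
P\hat H-\psi(P)=P\big[(1-\pi_a\hat w_a)(\hat v-\nu)\big]+P\big[I_a\hat w_a(1-\pi_m\hat w_m)(\hat u-\mu)\big],
\]
which is $o_p(n^{-1/2})$ by the Cauchy--Schwarz inequality. Put $\Delta=|\hat\pi_a-\pi_a|+I_a|\hat\pi_m-\pi_m|\le2$. From \eqref{eq:H},
\[
|\hat H-H_0|\le C\big(|\hat v-\nu|+I_a|\hat u-\mu|+G\Delta\big),
\]
where $C$ depends only on $c$ and $\epsilon$. Since $\|G\Delta\|\le K\|\Delta\|+2\|G\,\mathbb{I}(G>K)\|$ for every $K>0$, it follows that $\|\hat H-H_0\|=o_p(1)$. With $\Pn$ now the mean over one fold,
\[
\Pn\hat H-\psi(P)=\Pn\varphi+(\Pn-P)(\hat H-H_0)+\{P\hat H-\psi(P)\}.
\]
The middle term is $o_p(n^{-1/2})$ by Chebyshev's inequality, conditionally on the training folds. Averaging over folds gives \eqref{eq:eff}. Cross-fitting can be omitted if $\hat H$ lies in a fixed $P$-Donsker class, since $\|\hat H-H_0\|=o_p(1)$ then implies the same bound on the middle term \citep[Lemma 19.24]{vdv}. \qed

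\end{document}
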